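\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\Tr{{\sf Tr}}
\def\sT{{\sf T}}
\def\sP{{\sf P}}
\def\cF{{\mathcal F}}
\def\cT{{\mathcal T}}
\def\cA{{\mathcal A}}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\def\bx{{\boldsymbol x}}
\def\be{{\boldsymbol e}}
\def\bu{{\boldsymbol u}}
\def\bv{{\boldsymbol v}}
\def\bxi{{\boldsymbol \xi}}
\def\btheta{{\boldsymbol \theta}}
\def\bA{{\boldsymbol A}}
\def\bG{{\boldsymbol G}}
\def\bH{{\boldsymbol H}}
\def\bK{{\boldsymbol K}}
\def\bM{{\boldsymbol M}}
\def\bN{{\boldsymbol N}}
\def\bP{{\boldsymbol P}}
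\def\bQ{{\boldsymbol Q}}
\def\bU{{\boldsymbol U}}
\def\bW{{\boldsymbol W}}
\def\bY{{\boldsymbol Y}}
\def\bDelta{{\boldsymbol \Delta}}
\def\id{{\boldsymbol I}}
\def\one{{\boldsymbol 1}}
\def\unb{{\rm unb}}
\def\pred{{\rm pred}}

\title{The price of influence scores in data selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $N$ unlabeled samples, a standard way to choose $n=\gamma N$ of them for labeling is to compute their influence or leverage scores. Kolossov, Montanari and Tandon showed that unbiased rules of this type can be far from optimal, and that the optimal rule uses scores computed on the selected set itself. We determine how close to this optimum one can get with $k$ rounds of scoring, followed by an arbitrary selection rule, biased or not.

For well-specified models under low-dimensional asymptotics, we prove that: $(i)$~For estimation error, the best such rule loses a factor $(1+o(1))/((2k+1)^2\gamma)$ in the worst case, as $k^2\gamma\to0$; $(ii)$~For prediction error, one round loses a factor of order $\gamma^{-2/3}$, and order $\gamma^{-1/5}$ rounds are necessary and sufficient for a constant factor; $(iii)$~The best unbiased rule loses exactly $(1+\sqrt\gamma)^2/(4\gamma)$ in the worst case. In contrast, some fixed randomized ranking of the samples is always within a factor $1.4$ of the optimum, at every $\gamma$.
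\end{abstract}

\tableofcontents

\section{Introduction}

Many data selection methods reduce each sample to a score. To be concrete, suppose that we hold feature vectors $\bx_1,\dots,\bx_N$ and can afford labels for a fraction $\gamma$ of them. A score-based method has two steps:
\begin{enumerate}
\item \emph{Scoring.} Measure how much each sample would affect the model fitted on a reference set, usually the whole pool.
\item \emph{Selection.} Keep each sample with a probability that depends on its score, and train on the result, possibly with weights.
\end{enumerate}
Kolossov, Montanari and Tandon \cite{KMT24} identified two weaknesses in the usual implementation. First, weights that make the empirical risk unbiased can cost an arbitrarily large factor \cite[Theorem 1]{KMT24}. Second, the pool is the wrong reference set. The optimal unweighted scheme thresholds a score computed relative to the selected set, and hence solves a fixed point equation \cite[Proposition 4.6]{KMT24}.

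This suggests two improvements. One can keep the scores and optimize the second step, as in the experiments of \cite{KMT24}. One can also use the selected set as a new reference, score again, and repeat. This paper determines the limits of both. Our lower bounds allow selection rules tuned with full knowledge of the data distribution. They are matched by simple explicit rules.

We first review the most closely related work.

\paragraph{Influence functions and leverage scores.} Among unbiased schemes, influence-based sampling is optimal \cite{TB18,WZM18}. Variants that drop the weights, or mix leverage with uniform sampling, are analyzed in \cite{MMY15,Wan19}, and \cite{WYS19} bounds from below the variance of several random subsampling estimators. For the related problem of finding the most influential subset, \cite{HHZM24} shows that greedy use of influence scores can fail because of cancellations between samples. Our main construction is a chain of cancellations. We do not know of an earlier lower bound that covers every function of the scores, even for one round.

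\paragraph{Optimal design.} In well-specified models, the optimal scheme is a design with bounded density \cite{Fed89}, and solves a convex program (see e.g. \cite{WYS17}). Our lower bounds therefore concern the information carried by the scores, and are not hardness results.

\paragraph{Iterative reweighting.} Multiplicative updates of a design go back at least to \cite{STT78}. Closest to our upper bounds are the reweighted least squares algorithms of \cite{CKMST11,EV19}. In particular, \cite{EV19} solves $\ell_1$ regression to constant accuracy in about $N^{1/3}$ rounds. This corresponds to design for one linear functional, with repeated samples allowed. Leverage-type initial weights give bounds in terms of the dimension for related regression problems \cite{JLS22}. From these works we borrow monotone thresholded updates, certificates obtained by averaging iterates, and the idea of a leverage initialization. Our bounds depend on neither $N$ nor the dimension. Their sharp form requires two further arguments: an alternating sum of iterates, and the removal of a few directions from each iterate.

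\paragraph{Worst-case datasets.} The recent papers \cite{Zha26,Bor26} obtain sharp ratios between the loss after selection and the full-data loss, for least squares on arbitrary fixed datasets. They do not restrict the selector to scores.

\section{Definitions}\label{sec:Def}

We work in the setting of \cite[Section 4]{KMT24}. The dimension $p$ of the parameter is fixed, $N\to\infty$, and the surrogate model is ideal, so that conditional expectations given $\bx$ are available. Let $\bG(\bx)$ and $\bH(\bx)$ be the conditional second moment of the loss gradient and the conditional expected Hessian, at the true parameter $\btheta_*$. We consider well-specified models, in which the gradient has conditional mean zero and
\begin{align}
\bG(\bx)=\bH(\bx)\succeq0,\qquad \bH:=\E\,\bH(\bx)\succ0 .
\end{align}
All our examples have finitely supported $\bx$ and $\bH(\bx)=\bx\bx^{\sT}$. They are realized by linear regression with unit noise variance, and by logistic regression at $\btheta_*=0$.

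For a function $\mu\ge0$, let $\bM_\mu:=\E\{\mu(\bx)\bH(\bx)\}$. Suppose that samples are kept independently with probabilities $\pi(\bx_i)$, and receive weights $w(\bx_i)$. Fix a non-zero $\bQ\succeq0$. Under the regularity conditions of \cite[Proposition 4.1]{KMT24}, the weighted empirical risk minimizer $\hat\btheta$ satisfies
\begin{align}\label{eq:Sandwich}
\lim_{B\to\infty}\lim_{N\to\infty}\E\big\{N\|\hat\btheta-\btheta_*\|_{\bQ}^2\wedge B\big\}
=\Tr\big(\bM_{\pi w^2}\bM_{\pi w}^{-1}\bQ\bM_{\pi w}^{-1}\big)=:\rho(\pi,w).
\end{align}
All our results are statements about this coefficient. The choice $\bQ=\id$ gives the $\ell_2$ estimation error, and $\bQ=\bH$ gives the prediction error. A \emph{problem} consists of a distribution of $\bx$, a map $\bH(\,\cdot\,)$ and a matrix $\bQ$.

Weights never help in this setting. Indeed $\left(\begin{smallmatrix}\bM_{\pi w^2}&\bM_{\pi w}\\ \bM_{\pi w}&\bM_{\pi}\end{smallmatrix}\right)\succeq0$, and its Schur complement gives the Gauss--Markov inequality
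\begin{align}\label{eq:GM}
\rho(\pi,w)\ge\rho(\pi):=\Tr(\bQ\bM_\pi^{-1}),
\end{align}
with equality for $w=1$. This does not require $\pi\le1$. We set $\rho(\pi)=\infty$ if $\bM_\pi$ is singular.

Call $\pi$ \emph{feasible} if $0\le\pi\le1$ and $\E\pi\le\gamma$, where $\gamma\in(0,1)$. Since $\rho$ is non-increasing in $\pi$, requiring $\E\pi=\gamma$ would change nothing. The optimal error is
\begin{align}\label{eq:Trivial}
\rho_*=\rho_*(\gamma):=\inf_{\pi\text{ feasible}}\rho(\pi),\qquad\text{and}\qquad \rho(1)\le\rho_*\le\rho(1)/\gamma .
\end{align}
The right-hand side is the error of uniform subsampling, which therefore loses at most a factor $1/\gamma$.

The \emph{influence score} and the \emph{leverage score} relative to a reference $\mu$ are
\begin{align}
Z(\bx;\mu):=\Tr\big(\bH(\bx)\bM_\mu^{-1}\bQ\bM_\mu^{-1}\big),\qquad \ell(\bx;\mu):=\Tr\big(\bH(\bx)\bM_\mu^{-1}\big).
\end{align}
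For $\mu=1$ these are the usual full-sample scores. Up to normalization, $Z(\bx;\pi)$ is the self-consistent score of \cite[Proposition 4.6]{KMT24}. Note that $\E\{\mu Z(\,\cdot\,;\mu)\}=\rho(\mu)$.

\begin{definition}[Score-based schemes]\label{def:Rounds}
Let $\cF_0$ be the trivial $\sigma$-algebra. Let $\cF_{j+1}$ be generated by the functions $Z(\,\cdot\,;\mu)$ and $\ell(\,\cdot\,;\mu)$, for all bounded $\cF_j$-measurable $\mu\ge0$ with $\bM_\mu\succ0$. A \emph{$k$-round scheme} is a feasible $\cF_k$-measurable $\pi$. We denote by $\rho_k$ the infimum of $\rho(\pi)$ over $k$-round schemes.
\end{definition}

By induction, $\cF_j\subseteq\cF_{j+1}$. One-round schemes include sampling proportionally to any power of the influence, keeping the highest or lowest scores, and stratifying by score. In each later round, any number of references built from earlier scores can be tried in parallel. Our upper bounds use only one reference per round.

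We define the worst-case prices
\begin{align}
\sP_k(\gamma):=\sup\frac{\rho_k}{\rho_*},\qquad \sP_k^{\pred}(\gamma):=\sup_{\bQ=\bH}\frac{\rho_k}{\rho_*},
\end{align}
where the suprema are over problems of any dimension. We write $\sP_k^{\pred}(\gamma;p)$ when the dimension is fixed to $p$.

\subsection*{Notations}
For $\bW\in\R^{p\times p}$ we use the seminorm $|\bW|_{\bx}:=\|\bW\bH(\bx)^{1/2}\|_F$, so that $Z(\bx;\mu)=|\bQ^{1/2}\bM_\mu^{-1}|_{\bx}^2$. The nuclear norm is $\|\cdot\|_{\rm nuc}$. The letter $C$ denotes absolute constants, which can change from line to line. Errors and scores are invariant under $(\bH(\bx),\bQ)\mapsto(\bA\bH(\bx)\bA^{\sT},\bA\bQ\bA^{\sT})$ for invertible $\bA$. Hence any $\bQ\succ0$ can be reduced to $\id$.

\section{Summary of results}

\begin{description}
\item[The price of unbiasedness has a closed form.] It equals $(1+\sqrt\gamma)^2/(4\gamma)$ at every $\gamma$ (Theorem \ref{thm:Unb}). This is the sharp form of \cite[Theorem 1]{KMT24}.

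\item[Bias does not repair influence scores.] The best use of the full-sample scores still loses $(1+o(1))/(9\gamma)$ in estimation error (Theorem \ref{thm:Main}). In the worst case, this improves on the unbiased rule by only a factor $9/4$, and on uniform subsampling by a factor $9$.

\item[Rescoring helps at an exactly computable rate.] With $k$ rounds the constant $9$ becomes $(2k+1)^2$. Hence order $\gamma^{-1/2}$ rounds are necessary and sufficient to come within a constant factor of the self-consistent optimum.

\item[Prediction error has different exponents.] The best use of leverage scores loses a factor of order $\min(\gamma^{-2/3},\sqrt{p/\gamma})$ (Theorem \ref{thm:One}). The number of rounds needed for a constant factor is of exact order $\gamma^{-1/5}$ (Theorem \ref{thm:Many}).

\item[Dependence on the subsampling fraction is not the obstacle.] The optimal score depends on $\gamma$, as emphasized in \cite{KMT24}. However, ignoring $\gamma$ need not cost more than $40\%$ (Proposition \ref{propo:Rank}).
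\end{description}

\section{Estimation error}

\subsection{Two basic inequalities}

The next two facts are standard. The first certifies that an error is large, and the second measures the gain from adding samples.

\begin{lemma}\label{lemma:Basic}
Let $\mu\ge0$ be bounded, with $\bM_\mu\succ0$.
\begin{enumerate}
\item[$(a)$] For every $\bW\in\R^{p\times p}$ we have $\Tr(\bW\bQ^{1/2})^2\le\rho(\mu)\,\E\{\mu|\bW|_{\bx}^2\}$. Equality holds for multiples of $\bQ^{1/2}\bM_\mu^{-1}$.
\item[$(b)$] If $\mu'\ge\mu>0$ is bounded, then $\rho(\mu)-\rho(\mu')\ge\E\{\mu\,Z(\,\cdot\,;\mu)\,(1-\mu/\mu')\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $(a)$, apply Cauchy--Schwarz to $\bW\bM_\mu^{1/2}$ and $\bQ^{1/2}\bM_\mu^{-1/2}$. For $(b)$, Eq.~\eqref{eq:GM} gives $\rho(\mu')\le\rho(\mu',\mu/\mu')=\E\{\mu^2Z(\,\cdot\,;\mu)/\mu'\}$.
\end{proof}

\subsection{Unbiased data selection}

By \cite[Proposition 4.2]{KMT24}, the best unbiased scheme has error $\rho_{\unb}=\inf\E\{Z(\bx;1)/\pi(\bx)\}$, where the infimum is over feasible $\pi$.

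\begin{theorem}\label{thm:Unb}
For every problem and every $\gamma\in(0,1)$,
\begin{align}
\frac{\rho_{\unb}}{\rho_*}\le\frac{(1+\sqrt\gamma)^2}{4\gamma}.
\end{align}
For every $\gamma$, equality holds for a linear regression problem with $p=1$.
\end{theorem}
\begin{proof}
Write $Z=Z(\,\cdot\,;1)$ and scale $\bQ$ so that $\E Z=1$. Let $\pi_0$ be a threshold rule with $\E\pi_0=\gamma$ that maximizes $\E\{\pi Z\}$ over feasible $\pi$, and call the maximum $a$. Lemma \ref{lemma:Basic}$(a)$ with $\bW=\bQ^{1/2}\bH^{-1}$ gives $\rho_*\ge1/a$. The function
\[
\pi=\sqrt\gamma\,\pi_0+\frac{\gamma}{1+\sqrt\gamma}\,(1-\pi_0)
\]
is feasible. By convexity of $t\mapsto1/t$,
\[
\rho_{\unb}\le\frac{a}{\sqrt\gamma}+\frac{(1-a)(1+\sqrt\gamma)}{\gamma}=\frac{1+\sqrt\gamma-a}{\gamma}.
\]
The bound follows from $a(1+\sqrt\gamma-a)\le(1+\sqrt\gamma)^2/4$.

For equality, set $a=(1+\sqrt\gamma)/2$ and $Q=1$. Let $x^2=a/\gamma$ with probability $\gamma$, and $x^2=(1-a)/(1-\gamma)$ otherwise. Keeping the first value gives $\rho_*\le1/a$. Since $(1-a)(1-\gamma)=a(1-\sqrt\gamma)^2$, we have $\E|x|=\sqrt a$. By Cauchy--Schwarz, $\rho_{\unb}\ge(\E|x|)^2/\gamma=a/\gamma$, so the ratio is at least $a^2/\gamma$.
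\end{proof}

\subsection{Score-based data selection}

In the last example, as in the proof of \cite[Theorem 1]{KMT24}, keeping the largest full-sample scores is optimal. Our main result shows that in general no use of the scores comes close.

\begin{theorem}\label{thm:Main}
Let $k\ge1$, $\gamma\in(0,1)$ and $\kappa:=(2k+1)^2\gamma$. Then
\begin{align}
\frac1\kappa\ \le\ \sP_k(\gamma)\ \le\ \frac1\kappa+C\big(1+\kappa^{-4/5}\big).
\end{align}
The lower bound holds already for linear regression with $\bQ=\id$.
\end{theorem}

\subsubsection{A chain of cancellations (Proof of the lower bound)}\label{sec:Chain}

We build a distribution in which each round of scoring uncovers one link of a chain. This principle is familiar from lower bounds for gradient methods \cite{Nes04}.

Fix integers $k,m\ge1$ and $\sigma>0$ such that $\nu:=\sigma(2k+1)(2m+1)\le1$. Fix also $D\ge0$, with $D=0$ if $\nu=1$. Split the coordinates as
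\[
\R^p={\rm span}(\be_0,\dots,\be_k)\oplus V_0\oplus\dots\oplus V_k,
\]
where $\dim V_j=2m$ for $j<k$, and $\dim V_k=m$. Let $\bxi_j$ be a vector of independent uniform signs on the coordinates of $V_j$. To generate a sample, draw a type with the probability $q$ listed below, and set $\bx=\bv/\sqrt q$.
\begin{center}
\begin{tabular}{l|l|l}
Type & Probability $q$ & Vector $\bv$\\ \hline
$A_j$, $0\le j<k$ & $\sigma$ & $\be_j-\be_{j+1}$\\
$B_j$, $0\le j<k$ & $(4m+1)\sigma$ & $\be_j+\be_{j+1}+\bxi_j$\\
$A_k$ & $\sigma$ & $\sqrt2\,\be_k$\\
$B_k$ & $2m\sigma$ & $\bxi_k$\\
$O$ & $1-\nu$ & $\sqrt D\,\be_0$
\end{tabular}
\end{center}
Each type contributes $\E\{\bv\bv^{\sT}\}$ to $\bH$. The off-diagonal terms of $A_j$ and $B_j$ cancel, so $\bH$ is diagonal. Its entries are $2+D$ on $\be_0$, $4$ on $\be_1,\dots,\be_k$, and $1$ elsewhere. Let $\cT_j$ be the union of the types $A_l,B_l$ with $l\ge j$. The dimensions of the spaces $V_j$ were chosen so that
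\begin{align}\label{eq:Tie}
\<\bx,\bH^{-1}\bx\>=\frac1{2\sigma}\qquad\text{for all }\bx\in\cT_1 .
\end{align}

\begin{lemma}\label{lemma:Chain}
Let $\bQ=a\,\be_0\be_0^{\sT}+a'\bH$ with $a,a'\ge0$. For $0\le j\le k$, every $\cF_j$-measurable function is constant on $\cT_j$. If moreover $\sigma mD\le1-\nu$, then every $k$-round scheme with $\bM_\pi\succ0$ satisfies
\begin{align}\label{eq:ChainLB}
\<\be_0,\bM_\pi^{-1}\be_0\>\ge\frac{\sigma m}{\gamma}.
\end{align}
\end{lemma}
\begin{proof}
The first claim is trivial for $j=0$. Assume it for some $j<k$. Let $\mu$ be as in Definition \ref{def:Rounds}, and let $c$ be its value on $\cT_j$. Let $E$ be the span of the $\be_l$ and $V_l$ with $l>j$.

Samples outside $\cT_j$ are orthogonal to $E$. Hence $\bM_\mu\bv=c\bH\bv$ for $\bv\in E$, and in particular $c>0$. Since $\bH$ preserves $E$ and $\cT_{j+1}\subseteq E$, we get $\bM_\mu^{-1}\bx=c^{-1}\bH^{-1}\bx\in E$ for all $\bx\in\cT_{j+1}$. By Eq.~\eqref{eq:Tie} and $\be_0\perp E$, on this set
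\[
\ell(\bx;\mu)=\frac1{2\sigma c},\qquad Z(\bx;\mu)=\frac{a'}{2\sigma c^2}.
\]
All generators of $\cF_{j+1}$ are thus constant on $\cT_{j+1}$, which completes the induction.

Next take $\bu=\be_0+\dots+\be_k$. For $j<k$, the function $\<\bu,\bx\>^2$ vanishes on $A_j$ and equals $4/((4m+1)\sigma)$ on $B_j$. Its conditional mean on $\cT_k$ is $2/((2m+1)\sigma)$. On $O$, if this type is present, it equals $D/(1-\nu)$. All these values are at most $1/(\sigma m)$. Since $\pi$ is constant on $\cT_k$, we obtain $\<\bu,\bM_\pi\bu\>\le\gamma/(\sigma m)$. Finally, $1=\<\bu,\be_0\>^2\le\<\bu,\bM_\pi\bu\>\<\be_0,\bM_\pi^{-1}\be_0\>$.
\end{proof}

For comparison, let $\pi^{(r)}$ equal $1$ on the types $A_j$, $r\in(0,1]$ on the types $B_j$, and $0$ on $O$. Then
\begin{align}\label{eq:Good}
\bM_{\pi^{(r)}}\succeq\bK\oplus r\id,\qquad \bK:=\sum_{j<k}(\be_j-\be_{j+1})(\be_j-\be_{j+1})^{\sT}+2\be_k\be_k^{\sT},\qquad(\bK^{-1})_{jj}=k-j+\tfrac12 .
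\end{align}
The last identity holds because $\bK$ is the precision matrix of a Gaussian walk that starts at index $k$ with variance $1/2$ and takes steps of unit variance.

To prove the lower bound in Theorem \ref{thm:Main}, take $\nu=1$, $D=0$ and $\bQ=\be_0\be_0^{\sT}+\eps\bH$. For $m\ge1/\gamma$ we have $(k+1)\sigma<\gamma/2$, so $\pi^{(\gamma/2)}$ is feasible. Eqs.~\eqref{eq:ChainLB} and \eqref{eq:Good} give
\[
\rho_k\ge\frac{m}{(2m+1)(2k+1)\gamma},\qquad \limsup_{\eps\to0}\rho_*\le\frac{2k+1}2 .
\]
Letting $\eps\to0$ and then $m\to\infty$ yields $\sP_k(\gamma)\ge1/\kappa$. Since $\bQ\succ0$, replacing $\bx$ by $\bQ^{-1/2}\bx$ makes $\bQ=\id$. \qed

\begin{remark}
The spaces $V_j$ serve only to equalize leverage. If $\bQ=\be_0\be_0^{\sT}$ and only influence scores are used, the same proof works without them, in dimension $p=k+1$. For $k=1$ and $m\to\infty$, the optimal scheme is then within a factor $3$ of the \emph{full sample} at every $\gamma$. No influence-based scheme gains more than a factor $3$ over \emph{uniform subsampling}.
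\end{remark}

\subsubsection{A rule that attains the bound}

Fix $b>1$ and $\tau>0$. Start from $\mu_0=1$, and iterate
\begin{align}\label{eq:Boost}
\mu_{j+1}(\bx)=\begin{cases}b\,\mu_j(\bx)&\text{if } Z(\bx;\mu_j)>\tau\rho(\mu_j)^2\text{ and }b\,\mu_j(\bx)\le1/\gamma,\\ \mu_j(\bx)&\text{otherwise.}\end{cases}
\end{align}
Stop at some step $J\le k$, and select with probability $\gamma\mu_J/\E\mu_J$. In Appendix \ref{app:Main} we prove that this rule attains the upper bound of Theorem \ref{thm:Main}. Its parameters depend on the problem only through the number $\rho_*$.

\section{Prediction error}

When $\bQ=\bH$, a rare and informative sample necessarily has a large score. It can be hidden only among other samples with large scores, and those add directions that the optimal scheme must also estimate. This constraint changes the exponents.

\subsection{One round}

In the first round, influence and leverage coincide up to a constant factor.

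\begin{theorem}\label{thm:One}
For all $p\ge2$ and $\gamma\in(0,1)$,
\begin{align}
\frac1{43}\min\Big(\gamma^{-2/3},\sqrt{p/\gamma}\Big)\le\sP_1^{\pred}(\gamma;p)\le8\min\Big(\gamma^{-2/3},\sqrt{p/\gamma}\Big).
\end{align}
The upper bound is achieved, without weights, by $\pi(\bx)=\min\big(1,\frac\gamma2(1+\ell(\bx;1)/p)\big)$.
\end{theorem}

The proof is given in Appendix \ref{app:One}. The rule combines the two modifications of leverage sampling proposed in \cite{MMY15}. The theorem shows that no other function of the leverage improves its worst case by more than a constant factor.

\subsection{Many rounds}

\begin{theorem}\label{thm:Many}
Let $\gamma\in(0,1)$.
\begin{enumerate}
\item[$(a)$] For every $k\ge1$, we have $\sP_k^{\pred}(\gamma)\ge\frac1{44}\big((k+1)^5\gamma\big)^{-1/3}$.
\item[$(b)$] There is an absolute constant $C$ such that $\sP_k^{\pred}(\gamma)\le C$ for all $k\ge C\gamma^{-1/5}$.
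\end{enumerate}
\end{theorem}

The proof is deferred to Appendix \ref{app:Many}. Part $(a)$ uses the chain of Section \ref{sec:Chain}, with the type $O$ making the direction $\be_0$ important for prediction. The rule in part $(b)$ uses both scores. It first adds samples proportionally to their current leverage, and then applies multiplicative updates based on influence.

\section{Must the score depend on the subsampling fraction?}

One might attribute the failure of full-sample scores to the fact that they ignore $\gamma$. The next result shows that this fact alone costs little.

\begin{proposition}\label{propo:Rank}
For every problem there are schemes $(\tilde\pi_\gamma)_{\gamma\in(0,1)}$, pointwise non-decreasing in $\gamma$, such that $\E\tilde\pi_\gamma\le\gamma$ and $\rho(\tilde\pi_\gamma)\le1.4\,\rho_*(\gamma)$ for all $\gamma$.
\end{proposition}

Such a family is a single randomized ranking. Draw $u_i$ uniformly in $[0,1]$, and order the samples by $\inf\{\gamma:\tilde\pi_\gamma(\bx_i)\ge u_i\}$. The proof, in Appendix \ref{app:Rank}, is a continuous form of the doubling method \cite{CK06}. We do not claim that $1.4$ is the best constant.

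\section{Conclusion}

We compared score-based data selection with the optimal scheme of \cite{KMT24}. Our conclusions are as follows:
\begin{enumerate}
\item Full-sample influence scores can lose the largest possible order, $1/\gamma$, however they are used. A nearly optimal fixed ranking nevertheless always exists.
\item Approaching the self-consistent optimum by rescoring takes polynomially many rounds: order $\gamma^{-1/2}$ for estimation and $\gamma^{-1/5}$ for prediction.
\item These are worst-case statements, and our examples contain exact ties between scores. For discrete distributions this is unavoidable, since a tuned rule could otherwise identify each point from its score.
\item We did not determine the order of $\sP_k^{\pred}(\gamma)$ for $2\le k\ll\gamma^{-1/5}$. Our upper bounds also do not cover misspecified models.
\end{enumerate}

\appendix

\section{Proof of the upper bound in Theorem \ref{thm:Main}}\label{app:Main}

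Assume first that $\kappa\le\kappa_0:=28^{-5}$. Run the iteration \eqref{eq:Boost} with
\[
\phi_*:=\frac{(2k+1)^2}{\rho_*},\qquad b:=\kappa^{-2/5},\qquad\tau:=b^{3/2}\phi_* .
\]
Then $2\le b\le1/\gamma$. Each $\mu_j$ is $\cF_j$-measurable, and $1\le\mu_j\le1/\gamma$. Define
\[
\phi_j:=\frac1{\rho(\mu_j)},\qquad\bW_j:=\phi_j\bQ^{1/2}\bM_{\mu_j}^{-1}.
\]
The sequence $\phi_j$ is non-decreasing. By Lemma \ref{lemma:Basic}$(a)$, $\bW_j$ minimizes $\E\{\mu_j|\bW|_{\bx}^2\}$ subject to $\Tr(\bW\bQ^{1/2})=1$, and the minimum is $\phi_j$. The set updated at step $j$ is
$\Omega_j=\{\bx:|\bW_j|_{\bx}^2>\tau,\ b\mu_j\le1/\gamma\}$.

\paragraph{Step 1: The budget.} Let $h_j:=\E\{\mu_j|\bW_j|_{\bx}^2\one_{\Omega_j}\}\le\phi_j$. Lemma \ref{lemma:Basic}$(b)$ gives $\phi_j^{-1}-\phi_{j+1}^{-1}\ge(1-1/b)h_j/\phi_j^2$. Together with the definition of $\Omega_j$, this implies
\begin{align}\label{eq:Progress}
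\phi_{j+1}-\phi_j\ge\Big(1-\frac1b\Big)h_j,\qquad\E\mu_{j+1}-\E\mu_j\le\frac{(b-1)h_j}{\tau}.
\end{align}
Let $J$ be the first $j\le k$ with $\phi_j\ge\phi_*$, and $J=k$ if there is none. If $J\ge1$, sum the first inequality over $j\le J-2$, and use $h_{J-1}\le\phi_{J-1}<\phi_*$. This gives $(b-1)\sum_{j<J}h_j\le2b\phi_*$. Hence in all cases $\E\mu_J\le1+2b^{-1/2}$. The $k$-round scheme $\pi=\gamma\mu_J/\E\mu_J$ therefore satisfies
\begin{align}\label{eq:Ratio}
\frac{\rho(\pi)}{\rho_*}\le\frac{1+2\kappa^{1/5}}{\kappa}\cdot\frac{\phi_*}{\phi_J}.
\end{align}
If $\phi_J\ge\phi_*$ we are done. From now on, $J=k$ and $\phi_k<\phi_*$.

\paragraph{Step 2: An alternating sum.} Let $\alpha_j=2$ for $j<k$, and $\alpha_k=1$. With $\bW_{-1}=0$, define
\[
\bW_+:=\sum_{j=0}^k\alpha_j\bW_j,\qquad
\bW_-:=\sum_{j=0}^k(-1)^j\alpha_j\bW_j=\sum_{j=0}^k(-1)^j(\bW_j-\bW_{j-1}).
\]
We claim that
\begin{align}\label{eq:Alt}
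\E|\bW_-|_{\bx}^2\le\phi_k .
\end{align}
Let $\bN_0=\bH$, and $\bN_l=\bM_{\mu_l}-\bM_{\mu_{l-1}}\succeq0$ for $l\ge1$. In the Euclidean space of tuples $Y=(\bY_0,\dots,\bY_k)$ of $p\times p$ matrices, consider the affine subspaces
\[
\cA_j:=\big\{Y:\ \text{there is }\bW\text{ with }\Tr(\bW\bQ^{1/2})=1\text{ and }\bY_l=\bW\bN_l^{1/2}\text{ for all }l\le j\big\}.
\]
The point of minimum norm in $\cA_j$ is $Y^{(j)}=(\bW_j\bN_0^{1/2},\dots,\bW_j\bN_j^{1/2},0,\dots,0)$, and its squared norm is $\phi_j$. For $i\le j$ we have $Y^{(j)}\in\cA_j\subseteq\cA_i$, and hence $\<Y^{(i)},Y^{(j)}\>=\phi_i$.

It follows that the increments $Y^{(j)}-Y^{(j-1)}$, with $Y^{(-1)}=0$, are orthogonal. Their alternating sum thus has squared norm $\phi_k$. Its component of index $0$ is $\bW_-\bH^{1/2}$, which proves \eqref{eq:Alt}.

\paragraph{Step 3: Removing the signs.} For each $\bx$, at most one index $j\le k$ has both $|\bW_j|_{\bx}^2>\tau$ and $\mu_j(\bx)=1$, because such an index triggers an update. Every other index belongs to at least one of three classes:
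\begin{enumerate}
\item $|\bW_j|_{\bx}^2\le\tau$;
\item $\mu_j(\bx)>1/(b\gamma)$;
\item $\mu_j(\bx)\ge b$, and either $\bx\in\Omega_j$ or $j=k$.
\end{enumerate}
Let $g_i(\bx)$ be the sum of $\alpha_j|\bW_j|_{\bx}$ over the indices in class $i$. By the triangle inequality, the term $\alpha_j|\bW_j|_{\bx}$ of the exceptional index is at most $|\bW_-|_{\bx}+g_1+g_2+g_3$. Therefore
\begin{align}\label{eq:Pointwise}
|\bW_+|_{\bx}\le|\bW_-|_{\bx}+2(g_1+g_2+g_3).
\end{align}

Fix a feasible $\pi^*$ with $\rho(\pi^*)<\infty$, and write $\|g\|_*^2:=\E\{\pi^*g^2\}$. Using $\E\pi^*\le\gamma$ for the first class, and $\pi^*\le1\le b\gamma\mu_j$ for the second, we get
\[
\|g_1\|_*\le(2k+1)\sqrt{\gamma\tau}=\kappa^{1/5}\sqrt{\phi_*},\qquad
\|g_2\|_*\le(2k+1)\sqrt{b\gamma\phi_*}\le\kappa^{1/5}\sqrt{\phi_*}.
\]
In the third class the values $\mu_j(\bx)$ are distinct positive powers of $b$, so their reciprocals sum to at most $1/(b-1)$. By Cauchy--Schwarz and \eqref{eq:Progress},
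\[
\|g_3\|_*^2\le\frac4{b-1}\Big(\sum_{j<k}h_j+\phi_k\Big)\le\frac{24\,\phi_*}b=24\,\kappa^{2/5}\phi_* .
\]

Now apply Lemma \ref{lemma:Basic}$(a)$ to $\pi^*$ and $\bW_+$, noting that $\Tr(\bW_+\bQ^{1/2})=2k+1$. By \eqref{eq:Alt} and \eqref{eq:Pointwise},
\[
\frac{2k+1}{\sqrt{\rho(\pi^*)}}\le\sqrt{\phi_k}+14\,\kappa^{1/5}\sqrt{\phi_*}.
\]
The supremum of the left-hand side over $\pi^*$ is $\sqrt{\phi_*}$. Since $14\kappa^{1/5}\le1/2$, we obtain $\phi_k\ge(1-14\kappa^{1/5})^2\phi_*$. Eq.~\eqref{eq:Ratio} then gives $\sP_k(\gamma)\le(1+C\kappa^{1/5})/\kappa$.

\paragraph{Step 4: The case $\kappa>\kappa_0$.} It suffices to show $\sP_k(\gamma)\le C$. If $9\gamma>\kappa_0$, this follows from \eqref{eq:Trivial}. Otherwise, let $k'$ be the largest integer with $\kappa':=(2k'+1)^2\gamma\le\kappa_0$. Then $1\le k'<k$ and $\kappa'\ge\kappa_0/3$, whence $\sP_k(\gamma)\le\sP_{k'}(\gamma)\le C$. \qed

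\section{Proof of Theorem \ref{thm:One}}\label{app:One}

\subsection{Upper bound}

We can assume $\bH=\bQ=\id$, so that $\ell(\bx;1)=\Tr\,\bH(\bx)$ has mean $p$. The stated $\pi$ is thus feasible. Let $\pi^*$ be feasible, with $\bA:=\bM_{\pi^*}\succ0$. Since $\bA\preceq\id$, we have $R:=\rho(\pi^*)\ge p$.

For $t\in(0,1]$, let $\bA_t:=\E\{\pi^*\one_{\pi<t}\bH(\bx)\}$. On the set $\{\pi<t\}$ we have $\Tr\,\bH(\bx)\le2tp/\gamma$. Therefore
\[
\Tr\,\bA_t\le2tp,\qquad\bM_\pi\succeq t(\bA-\bA_t),\qquad\bM_\pi\succeq\tfrac\gamma2\id .
\]
Let $(\bv_i)$ be an orthonormal eigenbasis of $\bM_\pi$, and $a_i:=\<\bv_i,\bA\bv_i\>$. Since $1/a_i\le\<\bv_i,\bA^{-1}\bv_i\>$, we have $\sum_i1/a_i\le R$.

Call $i$ bad if $\<\bv_i,\bA_t\bv_i\>>a_i/2$, and let $n_0$ be the number of bad indices. By Cauchy--Schwarz, $n_0^2\le R\sum_{i\text{ bad}}a_i\le4tpR$. For any other index, the eigenvalue of $\bM_\pi$ is at least $ta_i/2$. Hence
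\[
\frac{\rho(\pi)}R\le\frac2t+\frac{2n_0}{\gamma R}.
\]
Using $n_0\le2\sqrt t\,R$ and $t=\gamma^{2/3}$, the right-hand side is at most $6\gamma^{-2/3}$. Using $n_0\le n_0^2\le4tpR$ and $t=\frac12\sqrt{\gamma/p}$, it is at most $8\sqrt{p/\gamma}$.

\subsection{Lower bound}

For $\gamma>1/64$ the claimed bound is below one, so assume $\gamma\le1/64$. Let $d=\lceil p\gamma^{1/3}\rceil$, $\delta=d/p$ and $a=\sqrt{\gamma/\delta}$. Then
\[
a\le\delta\le\tfrac12,\qquad\delta\le2\max(\gamma^{1/3},1/p).
\]
Let $\bxi$ be a uniform sign vector on the first $d$ coordinates, and $\bxi'$ one on the remaining $p-d$. Generate $\bx=\bv/\sqrt q$ from the following types.
\begin{center}
\begin{tabular}{l|l|l}
Type & Probability $q$ & Vector $\bv$\\ \hline
1 & $\gamma/2$ & $\sqrt a\,\bxi$\\
2 & $\gamma/2$ & $\bxi'/\sqrt2$\\
3 & $\gamma(p-d)/(4ad)$ & $\bxi'/\sqrt2$\\
4 & the remainder & $\sqrt{1-a}\,\bxi$
\end{tabular}
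\end{center}
Type 3 has probability at most $\gamma/(4a\delta)=a/4$, so type 4 has probability at least $1/2$. We have $\bH=\id$, and keeping types 1 and 2 gives $\rho_*\le d/a+2p\le3d/a$.

A one-round scheme is a function of $\|\bx\|^2$. This norm is constant on each type, and equals $2ad/\gamma$ on both types 1 and 3. Feasibility forces $\pi\le4ad/(p-d)\le8a\delta$ on type 3, and hence on type 1. It also forces $\pi\le2\gamma$ on type 4. On the first $d$ coordinates, $\bM_\pi$ is therefore at most $(8a^2\delta+2\gamma)\id=10\gamma\id$. We conclude that
\[
\frac{\rho_1}{\rho_*}\ge\frac{d}{10\gamma}\cdot\frac a{3d}=\frac1{30\sqrt{\delta\gamma}}\ge\frac1{43}\min\Big(\gamma^{-2/3},\sqrt{p/\gamma}\Big).
\]
\qed

\section{Proof of Theorem \ref{thm:Many}}\label{app:Many}

\subsection{Proof of part $(a)$}

Let $m=\lfloor((k+1)/\gamma)^{1/3}\rfloor$, so that $m\ge\frac12((k+1)/\gamma)^{1/3}$. It suffices to prove $\sP_k^{\pred}(\gamma)\ge m/(22(k+1)^2)$. Since $\sP_k^{\pred}(\gamma)\ge1$, we can assume $m\ge(k+1)^2\ge4$.

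Use the distribution of Section \ref{sec:Chain} with $\sigma=\gamma/(2(k+1))$, $D=m^2$ and $\bQ=\bH$. Since $\gamma\le(k+1)/m^3\le m^{-5/2}$, we have
\[
\nu\le\gamma(2m+1)\le\tfrac12,\qquad\sigma mD\le\tfrac12 .
\]
Lemma \ref{lemma:Chain} thus applies. As $\bH\succeq D\be_0\be_0^{\sT}$, it gives $\rho_k\ge D\sigma m/\gamma=m^3/(2(k+1))$.

On the other hand, $\pi^{(r)}$ is feasible for $r=1/(2(2m+1))$, because its mean is at most $\gamma/2+r\nu$. By Eq.~\eqref{eq:Good},
\[
\rho_*\le(2+m^2)\big(k+\tfrac12\big)+2k^2+2(2k+1)m(2m+1)\le11(k+1)m^2 .
\]
The claim follows by taking the ratio. \qed

\subsection{Proof of part $(b)$}

We again take $\bH=\bQ=\id$. The main step is to halve the error at small cost.

\begin{lemma}\label{lemma:Halve}
There is an absolute constant $L_0\ge2^{10}$ such that the following holds. Let $\pi$ be $\cF_i$-measurable, with $\gamma\le\pi\le1$ and $L:=\rho(\pi)/\rho_*\ge L_0$. Set $\beta=L^{-1/10}$ and $k=\lceil\beta\gamma^{-1/5}\rceil$. Then there is an $\cF_{i+k+1}$-measurable $\pi'$ with
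\[
\pi\le\pi'\le1,\qquad\E\pi'\le\E\pi+2\beta\gamma,\qquad\rho(\pi')\le\rho(\pi)/2 .
\]
\end{lemma}

To deduce part $(b)$, start from $\pi=\gamma$, for which $L\le1/\gamma$, and apply the lemma until $L<L_0$. Since $L$ at least halves each time, there are at most $\log_2(1/\gamma)$ applications, and the values of $\beta$ sum to at most $C$. The total number of rounds is at most $C\gamma^{-1/5}+2\log_2(1/\gamma)\le C\gamma^{-1/5}$. The final $\pi$ has $\gamma\le\E\pi\le C\gamma$. Hence $\gamma\pi/\E\pi$ is feasible, and its error is at most $CL_0\rho_*$.

\begin{proof}[Proof of Lemma \ref{lemma:Halve}]
Let $R=\rho(\pi)$ and $\lambda=R/(\beta\gamma)$. Define, for all $j\ge0$,
\begin{align*}
\pi_0&=\max\big(\pi,\ \min(1,\ell(\,\cdot\,;\pi)/\lambda)\big),\\
\pi_{j+1}&=\min\big(1,\ \pi_j\max(1,Z_j/\lambda)\big),\qquad Z_j:=Z(\,\cdot\,;\pi_j).
\end{align*}
The second line is a capped form of the update of \cite{EV19}. We take $\pi'=\pi_k$, which is $\cF_{i+k+1}$-measurable. Later iterates are used only in the analysis.

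\paragraph{Step 1: The budget.} Since $\E\,\ell(\,\cdot\,;\pi)=R$, passing to $\pi_0$ adds mass at most $\beta\gamma$. Where $\pi_{j+1}>\pi_j$ we have $\pi_jZ_j\ge\lambda\pi_{j+1}$. By Lemma \ref{lemma:Basic}$(b)$,
\begin{align}\label{eq:Progress2}
\rho(\pi_j)-\rho(\pi_{j+1})\ge\E\big\{\pi_jZ_j(1-\pi_j/\pi_{j+1})\big\}\ge\lambda\,\E\{\pi_{j+1}-\pi_j\}.
\end{align}
The remaining steps thus add mass at most $R/\lambda=\beta\gamma$ in total.

Assume now, by contradiction, that $\rho(\pi_k)>R/2$. Write $\bU_j=\bM_{\pi_j}^{-1}\preceq\id/\gamma$ and $\bDelta_j=\bU_j-\bU_{j+1}\succeq0$, so that $Z_j=|\bU_j|_{\bx}^2$. Fix a feasible $\pi^*$ with $\rho(\pi^*)\le2\rho_*$, and let $\|g\|_*^2:=\E\{\pi^*g^2\}$.

\paragraph{Step 2: Removing a few directions.} Let $r=\gamma^{2/5}$ and $\bA=\E\{\pi^*\one_{\pi_0<r}\bH(\bx)\}$. Where $\pi_0<r$, we have $\ell(\bx;\pi_0)\le\ell(\bx;\pi)\le\lambda r$. Hence $\Tr(\bU_0\bA)\le\gamma\lambda r=Rr/\beta$. By Cauchy--Schwarz and telescoping,
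\[
\sum_{l\ge0}\|\bDelta_l\bA^{1/2}\|_{\rm nuc}\le\sum_{l\ge0}\sqrt{\Tr(\bDelta_l)\,\Tr(\bDelta_l\bA)}\le R\sqrt{r/\beta}=:\Gamma .
\]
Set $s=40\Gamma/(\gamma kR)$. Let $E_l$ be the span of the left singular vectors of $\bDelta_l\bA^{1/2}$ with singular value above $s$, so that $\sum_l\dim E_l\le\Gamma/s$. Let $\bP_j$ be the projector orthogonal to $E_j+\dots+E_{j+9}$, and define
\[
\bW:=\sum_{j=0}^{k-1}\bP_j\bU_j .
\]
Each removed dimension lowers $\Tr\,\bU_j$ by at most $1/\gamma$, whence
\begin{align}\label{eq:TraceW}
\Tr\,\bW\ge\frac{kR}2-\frac{10\Gamma}{\gamma s}=\frac{kR}4 .
\end{align}
For $j\le l\le j+9$ we have $\|\bP_j\bDelta_l\bA^{1/2}\|_F^2\le s\|\bDelta_l\bA^{1/2}\|_{\rm nuc}$. Therefore
\begin{align}\label{eq:Frob}
\sum_{j<k}\sum_{l=j}^{j+9}\E\big\{\pi^*\one_{\pi_0<r}|\bP_j\bDelta_l|_{\bx}^2\big\}\le10s\Gamma=\frac{400\,Rr}{\beta\gamma k}.
\end{align}

\paragraph{Step 3: A pointwise bound.} Let $\Lambda=\gamma^{-1/10}$. Since $2^{10}\le L\le1/\gamma$, we have $2\le\Lambda\le k$. Call $j$ \emph{heavy} for $\bx$ if $\pi_j(\bx)\le1/2$ and $Z_j(\bx)>\Lambda\lambda$. At a heavy index, $\pi_{j+1}\ge\min(1,\Lambda\pi_j)\ge2\pi_j$. As $\pi_0\ge\Lambda^{-10}$, each $\bx$ has at most ten heavy indices.

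For a heavy $j$, the next index $j'$ that is not heavy thus satisfies $j'\le j+10$, and
\[
|\bP_j\bU_j|_{\bx}\le|\bU_{j'}|_{\bx}+\sum_{l=j}^{j+9}|\bP_j\bDelta_l|_{\bx}.
\]
We use this bound for heavy indices when $\pi_0(\bx)<r$. In all other cases we use $|\bP_j\bU_j|_{\bx}\le|\bU_j|_{\bx}$. This gives $|\bW|_{\bx}\le11g_1+g_2+g_3$, where
\[
g_1=\sum_{\substack{j<k+10\\ \text{not heavy}}}|\bU_j|_{\bx},\qquad
g_2=\one_{\pi_0\ge r}\sum_{\substack{j<k\\ \text{heavy}}}|\bU_j|_{\bx},\qquad
g_3=\one_{\pi_0<r}\sum_{\substack{j<k\\ \text{heavy}}}\ \sum_{l=j}^{j+9}|\bP_j\bDelta_l|_{\bx}.
\]

\paragraph{Step 4: The three terms.} The indices in $g_1$ are of three kinds. Those with $\pi_j>1/2$ satisfy $\E\{Z_j\one_{\pi_j>1/2}\}\le2R$. Those with $Z_j\le2\lambda$ contribute at most $\sqrt{2\lambda}$ each. Each remaining index at least doubles $\pi_j(\bx)$ and contributes at most $\sqrt{\Lambda\lambda}$. There are at most $\log_2(1/\gamma)=10\log_2\Lambda$ indices of this last kind. Using $\gamma\lambda=R/\beta$ and $\Lambda\le k$, we get
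\[
\|g_1\|_*\le(k+10)\big(\sqrt{2R}+\sqrt{2\gamma\lambda}\big)+10\sqrt{\Lambda\gamma\lambda}\,\log_2\Lambda\le Ck\sqrt{R/\beta}.
\]

By \eqref{eq:Progress2}, $\sum_j\E\{\pi_jZ_j\one_{j\text{ heavy}}\}\le2R$. The sum $g_2$ has at most ten terms, so Cauchy--Schwarz gives $\|g_2\|_*^2\le20R/r$. The sum $g_3$ has at most one hundred terms, so \eqref{eq:Frob} gives $\|g_3\|_*^2\le CRr/(\beta\gamma k)$.

Finally, apply Lemma \ref{lemma:Basic}$(a)$ to $\pi^*$ and $\bW$, and use \eqref{eq:TraceW}:
\[
\Big(\frac{kR}4\Big)^2\le C\rho_*R\Big(\frac{k^2}\beta+\frac1r+\frac r{\beta\gamma k}\Big).
\]
Since $r=\gamma^{2/5}$ and $k\ge\beta\gamma^{-1/5}$, this yields
\[
L\le C\Big(\frac1\beta+\frac1{rk^2}+\frac r{\beta\gamma k^3}\Big)\le C\beta^{-4}=CL^{2/5},
\]
which is a contradiction for $L_0$ large enough.
\end{proof}

\section{Proof of Proposition \ref{propo:Rank}}\label{app:Rank}

By Lemma \ref{lemma:Basic}$(a)$, $1/\rho(\pi)$ is a minimum of linear functionals of $\pi$. It is therefore concave on $\{\pi:\bM_\pi\succ0\}$. For $t>0$ let $v(t)=1/\rho_*(t)$, where $\rho_*(t)=\rho(1)$ for $t\ge1$. Monotonicity, and scaling down a scheme, show that $v(t)\ge\min(1,t/\gamma)\,v(\gamma)$.

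Fix $\eps>0$. Choosing nearly optimal schemes on a fine geometric grid, we obtain a family $(\pi_t)_{t>0}$, piecewise constant in $t$, with $0\le\pi_t\le1$, $\E\pi_t\le t$ and $1/\rho(\pi_t)\ge(1-\eps)v(t)$. With $a=5/3$, define
\[
\tilde\pi_\gamma:=\min\Big(1,\ \frac1a\int_0^{a\gamma}\pi_t\,\frac{{\rm d}t}t\Big).
\]
This is non-decreasing in $\gamma$ and has mean at most $\gamma$. The measure ${\rm d}t/(at)$ is a probability measure on $[ae^{-a}\gamma,a\gamma]$, so $\tilde\pi_\gamma$ dominates the average of $\pi_t$ under it. By concavity,
\[
\frac{\rho_*(\gamma)}{\rho(\tilde\pi_\gamma)}\ge\frac{1-\eps}a\int_{ae^{-a}}^{a}\min(1,u)\,\frac{{\rm d}u}u=(1-\eps)\Big(\frac{1+\log a}a-e^{-a}\Big)>0.717\,(1-\eps).
\]
The right-hand side exceeds $5/7$ for $\eps$ small enough. \qed

\end{document}
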